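\documentclass[onecolumn,prd,nofootinbib,amsmath,amssymb,aps]{revtex4}
\usepackage{amsthm}
\usepackage{dsfont}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathds{E}}
\newcommand{\id}{\mathds{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Signal inference with a fluctuating response:\\
An exact calibration-uncertainty flow at marginal long memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dorn et al.\ proposed to infer a signal seen through an uncertain instrument by absorbing the calibration uncertainty into a system of ordinary differential equations. We identify a regime in which a flow of this kind is exact. A pointwise bilinear instrument records a time stream in white noise. Signal and gains consist of slowly varying parts, which are to be inferred, and independent stationary Gaussian fluctuations with a known, common, convex correlation function that decays like the inverse square root of the lag. Their strength $t$ is held fixed in a logarithmic weak-coupling limit. We prove that a closed quadratic flow in $t$ gives the limit of the full marginal likelihood for as long as its solution exists. In this range, one pass over the data with precomputed constants yields an asymptotically sufficient statistic, and hence an asymptotically Bayes optimal estimator. The flow contains a term through which uncertainty creates information. For an instrument that multiplies one signal by one gain, this causes a sharp transition at $t_c\approx0.706$. Below $t_c$ nothing about the slow parts $s$ and $g$ can be estimated consistently. From $t_c$ on, $|g+s|$ and $|g-s|$ are recovered exactly in the limit, at fixed noise level and without a calibrator. An instrument that adds up $K$ such channels has this transition if and only if $K\le3$.
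\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
\subsection{Motivation}
An instrument with unknown gain reports a product of two unknowns. If the statistics of both are known, the posterior mean is the best reconstruction, but it requires a non-Gaussian integral over all fluctuations of signal and gain.

Dorn, En{\ss}lin, Greiner, Selig, and Boehm \cite{dorn} asked whether information field theory \cite{ift} can improve on the iterative self-calibration of Ref.~\cite{selfcal}. Building on Ref.~\cite{pure}, their estimator CURE switches on the calibration uncertainty gradually and keeps a Gaussian approximation to the posterior along the way. In a numerical test it matched the scheme of Ref.~\cite{selfcal} as well as posterior sampling. This leaves two questions. Can a closed, non-iterative flow be optimal when the accumulated uncertainty is not small? And when does knowledge of the covariances suffice to calibrate an instrument?

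We answer both for time streams whose fluctuations have correlations decaying like $(\text{lag})^{-1/2}$, in a weak-coupling limit. This decay is marginal: each octave of time scales contributes an equal portion of uncertainty, and all orders in the total uncertainty $t$ matter. Our flow differs from CURE, since it includes these portions in the order of their time scales. We prove that it gives the exact limit of the likelihood (Theorem~\ref{thm:main}). For the instrument of Ref.~\cite{dorn}, its blow-up marks the onset of perfect self-calibration, up to signs (Theorem~\ref{thm:transition}).

The closest earlier work in concept is that of Nahum and Jacobsen \cite{nj}, who derive renormalization group equations for weakly measured critical systems by the replica method; see also Refs.~\cite{wdn,mn}. Our flow is a one-loop equation of this type. Our contribution is a proof, without replicas, that it is exact up to its blow-up, together with an estimator that attains it. The logarithmic scaling is borrowed from marginally relevant disorder \cite{csz}. For the four-dimensional Anderson model this scaling has been treated perturbatively up to a critical coupling \cite{gr}, and non-perturbatively at small coupling \cite{ds}. Our recursion resembles the second-order expansions used for reconstruction on trees \cite{sly}. Reading an amplitude from the local power of noisy data is familiar from volatility estimation \cite{msh}. Rigorous results on blind calibration, such as Refs.~\cite{llb,ls,cj}, use repeated measurements, subspace constraints, or random sensing matrices, none of which is present here.

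\subsection{Structure of the work}
Sec.~\ref{sec:ift} introduces the data model, the flow, and three lemmas. In Sec.~\ref{sec:selfcal} we construct the estimator and prove its optimality. Sec.~\ref{sec:example} solves the flow for gain-times-signal instruments, and Sec.~\ref{sec:remarks} concludes. The lemmas are proved in Apps.~\ref{app:gauss} and \ref{app:apriori}.

\section{Information field theory}\label{sec:ift}
\subsection{Data model \& free theory}\label{sec:model}
We collect the finitely many signal and gain components at one time in a real vector $\Phi$. The instrument has finitely many outputs $q_\mu(\Phi)=\frac12\Phi^\dag A_\mu\Phi$, with known symmetric matrices $A_\mu$. This includes every pointwise response that is bilinear in signal and gain. The data are
\begin{equation}\label{model}
d_x=q\big(h(x/N)+(\eps^2N)^{1/4}\phi_x\big)+\sqrt N\,\xi_x,\qquad x=1,\dots,N .
\end{equation}
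The following assumptions hold throughout.
\begin{itemize}
\item[(A1)] The slow field $h$, which is to be inferred, is a Lipschitz function on $[0,1]$. The $\xi_x$ are independent standard Gaussian vectors.
\item[(A2)] The components of $\phi$ are centered stationary Gaussian sequences, independent of each other, of $\xi$, and of $h$. They have a known common covariance $c(r)$, which is convex on $\{0,1,\dots\}$ and satisfies $\sqrt r\,c(r)\to1$.
\item[(A3)] The amplitude $\eps$ is known, and $2\eps^2\ln N\to t\in(0,\infty)$ as $N\to\infty$.
\end{itemize}
Examples for (A2) are $c(r)=(1+r)^{-1/2}$ and suitably normalized fractional Gaussian noise with Hurst index $3/4$. On the unit time interval, the noise is white with unit power. Each fluctuating component has covariance $\Gamma\approx\eps\,|\text{lag}|^{-1/2}$, cut off at the sampling scale, and $t=\lim\mathrm{tr}\,\Gamma^2$. A \emph{Lipschitz ball} is a set of functions with a common bound on their size and Lipschitz constant.

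Let $\langle\cdot,\cdot\rangle$ be the Euclidean product of vectors, matrices, or tensors. For symmetric matrices $P,Q$, we regard $P\otimes Q$ as the operator $\theta\mapsto P\langle Q,\theta\rangle$. Without fluctuations, the likelihood is that of a free theory for the matrix field $\theta_h$, with precision $W_0$:
\begin{equation}
\theta_h=\tfrac12hh^\dag,\qquad W_0=\sum_\mu A_\mu\otimes A_\mu .
\end{equation}

\subsection{Uncertainty renormalization}
Write $P\circ P'=\frac12(PP'+P'P)$, and extend this product bilinearly by $(P\otimes Q)\circ(P'\otimes Q')=(P\circ P')\otimes(Q\circ Q')$. The \emph{flow equation} is
\begin{equation}\label{flow}
\frac{dW_t}{dt}=2\,W_t\circ W_t-\frac12W_t^2 ,
\end{equation}
where $W_t^2$ is the operator square. Let $t_c\in(0,\infty]$ be the lifetime of the solution that starts at $W_0$.

The negative term says that products of fluctuations act as additional noise. The positive term arises because the slow field multiplies the fluctuations, and so leaves a trace in the correlations of the data. This trace is a new measurement, which in turn takes part in the flow at longer time scales.

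\subsection{Block likelihoods}\label{sec:blocks}
We work with the rescaled data
\begin{equation}
y_x=d_x/\sqrt N=\eps\,q(\phi_x+f_x)+\xi_x,\qquad f_x=(\eps^2N)^{-1/4}h(x/N).
\end{equation}
Expectations $\E$ and $L^k$ norms $\|\cdot\|_k$ refer to $h=0$, and $\|\cdot\|=\|\cdot\|_2$ for random variables. Constants may depend on $c$, the $A_\mu$, $t$, and the order of a moment, but not on $N$ or on the length of a block. We always take $N$ large.

\subsubsection{Modes and states}
The differences $\nu_r=c(r)-c(r+1)$ are nonincreasing. Hence $r\nu_{2r}\le c(r)-c(2r)\le r\nu_r$, and $\nu_r\asymp(1+r)^{-3/2}$. With $b_r^2=\nu_{r-1}-\nu_r$ we have P\'olya's representation $c(r')=\sum_r(r-r')_+b_r^2$. We may therefore write
\begin{equation}
\phi_x=\sum_{\alpha\ni x}b_{|\alpha|}\,\zeta_\alpha ,
\end{equation}
where $\alpha$ runs over the finite intervals of integers. The \emph{modes} $\zeta_\alpha$ are independent standard Gaussian vectors. To \emph{reverse} a mode is to change its sign.

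A \emph{block} is an interval $J$ of length $\ell$. A mode that meets $J$ without being contained in it is \emph{short} if $|\alpha|\le\ell/2$, and \emph{long} otherwise. The short modes form two families, $\zeta^-$ and $\zeta^+$, which cross the left and right ends of $J$. The long modes act on $J$ only through the sums
\begin{equation}\label{Zvar}
Z_\beta=\sum_{\alpha\text{ long},\ \alpha\cap J=\beta}b_{|\alpha|}\zeta_\alpha,\qquad
\mathrm{Var}\,Z_\beta=
\begin{cases}c(\ell)+\nu_\ell\asymp\ell^{-1/2},&\beta=J,\\
\nu_{\max(|\beta|,\lfloor\ell/2\rfloor)}\asymp\ell^{-3/2},&\beta\ne J.\end{cases}
\end{equation}
Here $\beta$ runs over the initial and final segments of $J$. The $Z_\beta$ are independent. The fraction of $\mathrm{Var}\,Z_\beta$ that comes from modes longer than $r\ell$, $r\ge1$, is at most
\begin{equation}\label{share}
Cr^{-1/2}\ \text{ for }\beta=J,\qquad Cr^{-3/2}\ \text{ for }\beta\ne J .
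\end{equation}
Let $z$ be the vector of the standardized $Z_\beta$. We call $(\zeta^-,\zeta^+,z)$ the \emph{state} of $J$.

\subsubsection{Scores}
Let $p_J$ be the density of the data $y_J$ in $J$, given the state. It is an even function of the state. Let $\nabla$ be the gradient in $z$, and let $\partial=\ell^{-1/4}\partial/\partial Z_J$ be the normalized derivative along a constant shift of the field. The \emph{scores} are
\begin{equation}
S^{(i)}_J=\partial^ip_J/p_J,\qquad S_J=S_J^{(1)},\qquad X_J=S_J^{(2)} .
\end{equation}
They are centered given the state. They are conditional expectations of polynomials in Gaussian variables, so all their moments are finite.

If $I$ is cut into blocks $J$, the $y_J$ are independent given the modes that lie in no single $J$. Differentiating under the integral gives the splitting formula
\begin{equation}\label{split}
S_I^{(i)}=\E\left[\frac{\big(\sum_J(|J|/|I|)^{1/4}\partial_J\big)^i\prod_Jp_J}{\prod_Jp_J}\ \middle|\ y_I,\cK\right],
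\end{equation}
where $\cK$ is generated by the modes not contained in $I$.

Two blocks of length $\ell$ at offset $r\ell$, $r\ge2$, have $\mathrm{Cov}(Z_J,Z_{J'})=\ell^{-1/2}\kappa_r\id$, where for all $r\ge1$ we put
\begin{equation}\label{kappa}
\kappa_r=\ell^{1/2}\,c\big((r+1)\ell-1\big).
\end{equation}
Uniformly in $\ell$, we have $\kappa_r\le Cr^{-1/2}$ and $\sqrt r\,\kappa_r\to1$ as $r\to\infty$.

\begin{lemma}\label{lem:corr}
Let $J,J'$ have lengths in $[\ell,2\ell]$, with at least $(r-1)\ell$ samples between them, $r\ge2$. The correlation operator $\Pi$ of their states has norm at most $Cr^{-1/2}$. It differs by $O(r^{-1})$ from its part $\Pi_0$ that couples $Z_J$ to $Z_{J'}$.

If $|J|=\ell$ and $J'=J+r\ell$, $r\ge1$, then centered scalar functions $w,w'$ of the two states satisfy
\begin{align}
\E ww'&=\kappa_r\langle\E\partial w,\E\partial w'\rangle+O(r^{-1})\|w\|\|w'\|&&\text{if both are odd},\label{odd}\\
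\E ww'&=\tfrac12\kappa_r^2\langle\E\partial^2w,\E\partial^2w'\rangle+O(r^{-3/2})\|w\|\|w'\|=O(r^{-1})\|w\|\|w'\|&&\text{if both are even}.\label{even}
\end{align}
\end{lemma}

\subsubsection{Weak dependence}
The short modes span up to order $\eps^{-2}$ octaves, so the data can carry information of order one about them. We therefore do not expand in these modes. Instead we condition on the $\sigma$-field $\cR_J$ generated by the unordered pairs $\{\pm\zeta^-\}$ and $\{\pm\zeta^+\}$. This leaves $z$ and two signs unknown. Let $\bar p_J$ be the average of $p_J$ over these unknowns, and $\tilde p_J$ its average over $z$ alone. For random variables other than densities we write
\[
\bar G=\E[G|y_J,\cR_J],\qquad \tilde G=\E[G|y_J,\zeta^-,\zeta^+].
\]

For random probability densities and $k\ge2$, define
\begin{equation}\label{dist}
\sD_k(p,p')^k=\E\int|p^{1/k}-p'^{1/k}|^k\asymp\E\int\Big|\frac{p-p'}{p+p'}\Big|^k(p+p').
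\end{equation}
The metric $\sD_k$ is subadditive on products. It does not increase under averaging, because $|x^{1/k}-1|^k$ is convex.

\begin{lemma}\label{lem:weak}
Let $\pi$ be the conditional density of $Y'$ given $Y$ and a $\sigma$-field $\cF$, and let $\bar\pi$ be an $\cF$-measurable density. If $G$ is a function of $(Y,\cF)$, then
\[
\big\|\E[G|Y',\cF]-\E[G|\cF]\big\|\le C\,\sD_4(\pi,\bar\pi)\,\|G\|_4 .
\]
If $G$ is a function of $(Y',\cF)$, the same bound holds for $\E[G|Y,\cF]-\E[G|\cF]$.
\end{lemma}

We write $O(\eps^{a+})$ for a quantity that is $O(\eps^{a+\delta})$ for some $\delta>0$. By interpolation, a variable that is $O(\eps)$ in every $L^k$ and $O(\eps^{1+})$ in $L^1$ is $O(\eps^{1+})$ in every $L^k$. The next lemma is the non-perturbative input. It shows that a bound on the single coupling $X$ controls all the others.

\begin{lemma}\label{lem:apriori}
Fix $B$, and suppose that $\|X_J\|\le B\eps$ whenever $|J|\le\ell_0$. For small $\eps$, these blocks satisfy, for every $k\ge2$,
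\begin{align}
&\|\nabla p/p\|_k+\|\nabla^2p/p\|_k+\sD_k(p,\bar p)\le C\eps,\qquad\|\nabla^3p/p\|_k\le C\eps^2,\label{apriori}\\
&\|X-\bar X\|_k=O(\eps^{1+}),\qquad\|S-\tilde S-\Theta z\|_k=O(\eps^{1+}),\label{expand}
\end{align}
where $\Theta=\E[\nabla\partial p/p\,|\,y_J,\zeta^-,\zeta^+]$. If $z'$ is the part of $z$ produced by some set of modes and $\mathrm{Cov}\,z'\le\rho^2\id$, then $\|\Theta z'\|_k\le C\rho\eps$. The constants depend on $B$ but not on $\ell_0$.
\end{lemma}

\section{Self-calibration}\label{sec:selfcal}
\subsection{Renormalized estimator}
Let $m=m(N)$ be a power of two with $m\to\infty$ and $m=o(\ln\ln N)$. Powers of $m$ can then be absorbed into $O(\eps^{a+})$. Constants $C$ never depend on $m$.

A block of \emph{level} $n$ has length $\ell=m^n$. Let $n_*$ be the largest $n$ with $m^n\le m^2\eps^2N$, and set $\lambda^4=m^{n_*}/(\eps^2N)\in(m,m^2]$. The record contains $M\sim(\eps^2\lambda^4)^{-1}$ complete blocks of level $n_*$.

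Let $I$ have level $n+1$. Below, $J$ and $J'$ run over its $m$ children of level $n$, and $r$ is their offset in units of $\ell$. Define pseudo-times by $t_0=0$ and
\begin{equation}\label{step}
t_{n+1}-t_n=\Delta_n=\frac{\eps^2}{m}\sum_{J\ne J'}\kappa_r^2=(2+o(1))\,\eps^2\ln m .
\end{equation}
By (A3), $t_{n_*}\to t$. For $t<t_c$ we assign a symmetric matrix to each block, starting from single samples:
\begin{equation}\label{estimator}
\begin{split}
F_{\{x\}}&=\eps\sum_\mu(y_{x\mu}-\E y_{x\mu})A_\mu,\qquad
F_I=\frac1{\sqrt m}\sum_JF_J+\mathsf C-\E\mathsf C,\\
\mathsf C&=\Big[\frac{\mathsf B-\mathsf M}{\sqrt m}\Big]_\eps,\qquad
\mathsf B=\sum_{J\ne J'}\kappa_rF_JF_{J'},\qquad
\mathsf M=\frac{\Delta_n}2\,W_{t_n}\sum_JF_J .
\end{split}
\end{equation}
Here $[G]_\eps=G$ if $|G|\le\eps$, and $[G]_\eps=0$ otherwise. There is one data-independent constant $\E\mathsf C$ per level. Given the constants, Eq.~(\ref{estimator}) takes one pass and $O(mN)$ operations. The renormalized information source is the functional
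\begin{equation}
j_N[\theta]=\lambda^2\sum_{J\text{ of level }n_*}\langle\theta_J,F_J\rangle ,
\end{equation}
where $\theta$ is a Lipschitz field of symmetric matrices and $\theta_J$ is its value at the left end of $J/N$.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3) and $t<t_c$. Put $\Sigma_t[\theta]=\int_0^1\langle\theta,W_t\theta\rangle$. Under $h=0$, $j_N[\theta]$ converges in law to a centered Gaussian of variance $\Sigma_t[\theta]$, and
\begin{equation}\label{lan}
\ln\frac{\mathcal P(d|h)}{\mathcal P(d|0)}-\Big(j_N[\theta_h]-\frac12\Sigma_t[\theta_h]\Big)\longrightarrow0
\end{equation}
in probability, at a rate that is uniform for $h$ in any Lipschitz ball.
\end{theorem}

Thus the marginalization over all fluctuations replaces $W_0$ by $W_t$. In the limit the data are equivalent to
\begin{equation}\label{limitexp}
d_{\rm eff}=W_t^{1/2}\theta_h+\text{white noise of unit power}.
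\end{equation}

\begin{corollary}\label{cor:bayes}
In the setting of Theorem~\ref{thm:main}, let $h$ have any fixed prior on a Lipschitz ball. The exact posterior and the distribution proportional to $\exp(j_N[\theta_h]-\frac12\Sigma_t[\theta_h])\,\mathcal P(dh)$ have an expected total variation distance that tends to zero. For any bounded Hilbert-space valued quantity $T(h)$, such as the slow signal, the mean under the latter distribution attains the minimal mean squared error up to $o(1)$. This error converges to that of Eq.~(\ref{limitexp}).
\end{corollary}

\subsection{One renormalization step}
The main task is to show that the explicit statistic $F$ stays close to the exact score $X$. For a block of level $n$, put
\[
U=\E[F|\text{state}],\qquad V_n=\eps^{-2}\,\E[F\otimes X],\qquad e_n=\eps^{-2}\|X-F\|^2,\qquad e_n'=|V_n-W_{t_n}| .
\]
The function $U$ is even and centered. Moreover, $\partial U=\E[F\otimes S|\text{state}]$ and $\E\partial^2U=\eps^2V_n$.

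\begin{proposition}\label{prop:step}
Let $t<t_c$. For all $n\le n_*$ we have $e_n+e_n'\le C/\ln m$ and $\|U\|\le C\eps^2$. The hypothesis of Lemma~\ref{lem:apriori} holds with $\ell_0=m^{n_*}$ and a fixed $B$.
\end{proposition}

\begin{proof}
At level $0$, both $X$ and $F$ equal $\eps\sum_\mu\xi_\mu A_\mu+O(\eps^2)$ in every $L^k$. Hence $e_0+e_0'\le C\eps$ and $\|U\|\le C\eps^2$. Since $\|X\|^2\le\eps^2\,\mathrm{tr}V_n+\eps\sqrt{e_n}\|X\|$, we can choose $B$ such that $e_n,e_n'\le1$ implies $\|X\|\le B\eps/2$ at level $n$.

Suppose that, up to level $n$, the errors $e,e'$ are at most $1$ and $\|U\|\le B'\eps^2$, with $B'$ chosen in Step 3. Suppose also that the hypothesis of Lemma~\ref{lem:apriori} holds up to $\ell=m^n$. We pass to a block $I$ of level $n+1$.

\emph{Step 1: Moments.} Cut a block of length $a\ell+\ell'$, with $1\le a\le m$ and $\ell'<\ell$, into $a$ blocks of level $n$ and a rest. By Eq.~(\ref{split}) and conditional independence, its score obeys
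\[
(a\ell+\ell')\|X\|^2\le(a\ell/4+\ell')B^2\eps^2+Cm^2\ell\eps^4 .
\]
This extends the hypothesis of Lemma~\ref{lem:apriori} to length $m\ell$. Furthermore, $\|F\|_k\le C\eps$ at level $n$, with $C$ independent of $B'$. This is shown at the end of App.~\ref{app:apriori}.

It follows that $\mathsf B-\mathsf M$ is $O(m^2\eps^2)$ in every $L^k$ and has mean $O(m^2\eps^4)$. Clipping and centering are therefore negligible. In $L^2$,
\begin{equation}\label{parent}
\begin{split}
\sqrt m\,F_I&=\sum_JF_J+\mathsf B-\mathsf M+O(\eps^{3+}),\\
\sqrt m\,X_I&=\E\Big[\sum_JX_J+\mathsf S\,\Big|\,y_I,\cK\Big],\qquad\mathsf S=\sum_{J\ne J'}S_JS_{J'}^\dag .
\end{split}
\end{equation}

\emph{Step 2: Conditioning.} Let $\cZ$ be generated by the modes that lie in no single child. Let $\cG\subset\cZ$ be generated by $\cK$ and all $\cR_J$. Put $\sP=\E[\,\cdot\,|y_I,\cG]$. Define $\sP_{\mathcal J}$ in the same way, using only the data of a set $\mathcal J$ of children. Lemma~\ref{lem:weak} and Eq.~(\ref{apriori}) give
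\begin{align}
\|\sP G-\sP_{\mathcal J}G\|&\le Cm\eps\|G\|_4&&\text{for functions of }(y_{\mathcal J},\cZ),\label{w1}\\
\|\E[G|\cZ]-\E[G|\cF]\|&\le C\eps\|G\|_4&&\text{for functions of }(y_J,\cF),\quad\cF=\cG\text{ or }\cR_J.\label{w2}
\end{align}
Call a child \emph{inner} if it is neither the first nor the last. For the $a$th child, Eq.~(\ref{share}) bounds the covariance of $\E[z_J|\cK]$ by $\rho_J^2\id$, where $\rho_J^2=C\min(a,m+1-a)^{-1/2}$. Thus $\sum_J\rho_J^2\le C\sqrt m$.

If $w_J$ is the same even centered function of the state of each child, then
\begin{equation}\label{boundary}
\Big\|\E\Big[\sum_Jw_J\,\Big|\,\cG\Big]\Big\|\le C\sqrt m\,\|w\| .
\end{equation}
Indeed, the $\E[w_J|\cR_J]$ are centered, and independent for non-adjacent children. For an inner child, averaging $w_J-\E[w_J|\cR_J]$ over the two signs leaves an even centered function of $z_J$. Conditioning on $\cK$ multiplies its norm by at most $\rho_J^2$, by (G1) of App.~\ref{app:gauss}. The two remaining children contribute $O(\|w\|)$.

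\emph{Step 3: The conditional mean.} We have $U_I=\E[F_I|\cK]$. By Eq.~(\ref{w2}), $U_J-\E[F_J|\cR_J]$ has norm at most $C\eps^2$, and Eq.~(\ref{boundary}) applies to it. For inner children, $\E[F_J|\cR_J]$ is centered and independent of $\cK$. Interpolation gives $\|U\|_4=O(\eps^{1+})$, so that $\E[\mathsf B-\mathsf M|\cZ]=O(\eps^{2+})$. Hence
\[
\|U_I\|\le C\eps^2+2m^{-1/2}B'\eps^2+O(\eps^{2+}),
\]
with $C$ independent of $B'$. For a large fixed $B'$ this is at most $B'\eps^2$.

\emph{Step 4: The flow.} By Eq.~(\ref{parent}),
\[
m\eps^2V_{n+1}=\E\Big[\Big(\sum_JF_J+\mathsf B-\mathsf M\Big)\otimes\Big(\sum_JX_J+\mathsf S\Big)\Big]+O(\eps^{4+}).
\]
Given $\cZ$, the children are independent and their scores are centered. The terms linear in $F$ therefore contribute $m\eps^2(V_n-\frac12\Delta_nW_{t_n}V_n)$.

In $\E[\mathsf B\otimes X_J]$, the even function $\E[F_J\otimes X_J|\cZ]$ is paired with $U_{J'}$. By Eq.~(\ref{even}) each pair contributes $O(\kappa_rr^{-1}\eps^4)$. The total is $O(m\eps^4)$.

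In $\E[\mathsf B\otimes\mathsf S]$ only equal pairs of children contribute. Apply Eq.~(\ref{odd}) to $\partial U$, which has norm $O(\eps^2)$. This gives
\[
\E\big[F_JF_{J'}\otimes S_JS_{J'}^\dag\big]=\kappa_r\,\E\big[FF'\otimes XX'\big]+O(r^{-1}\eps^4),
\]
where $(F',X')$ is an independent copy of $(F,X)$. The same holds with either product transposed. Summing yields $2m\eps^2\Delta_nV_n\circ V_n+O(m\eps^4)$. Altogether,
\begin{equation}\label{Vrec}
V_{n+1}=V_n+\Delta_n\big(2V_n\circ V_n-\tfrac12W_{t_n}V_n\big)+O(\eps^2).
\end{equation}
Comparing with Eq.~(\ref{flow}) and using $\Delta_n^2\le\eps^2$, we obtain
\begin{equation}\label{eprime}
e'_{n+1}\le(1+C\Delta_n)e_n'+C\eps^2 .
\end{equation}

\emph{Step 5: The pair term.} We claim that non-adjacent inner children satisfy
\begin{equation}\label{pair}
\big\|\sP(S_JS_{J'}^\dag)-\kappa_r\sP(X_JX_{J'})\big\|\le C\eps^2(r^{-1}+\rho_J\rho_{J'})+O(\eps^{2+}).
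\end{equation}
By Eq.~(\ref{expand}) we may replace each $S$ by $\tilde S+\Theta z$.

A term $G$ that contains $\tilde S_J$ is odd under reversal of both short families of $J$, and this reversal preserves $\cG$. Let $\pi$ be the product of the densities of all children, and let $\pi^*$ be its image under the reversal. Then $\sP G=\sP(\tau G)$, with $\tau=(\pi-\pi^*)/(\pi+\pi^*)$. Since $\|\tau\|_4\le Cm\eps$, the term is $O(m\eps^3)$. The same applies to $\tilde S_{J'}$.

In the remaining term write $z=z^{\cK}+z^{\rm f}$, with $z^{\cK}=\E[z|\cK]$. Integrate by parts in the long modes contained in $I$, on which the $\Theta$ do not depend. Derivatives that fall on $\pi$ contribute $O(m\eps^3)$. What is left is
\[
\sP\Big(\Theta_J\big[z_J^{\cK}(z_{J'}^{\cK})^\dag+\mathrm{Cov}(z_J^{\rm f},z_{J'}^{\rm f})\big]\Theta_{J'}^\dag\Big).
\]
The first summand is $O(\eps^2\rho_J\rho_{J'})$ by Lemma~\ref{lem:apriori}. The covariance is $\Pi_0+O(r^{-1}+\rho_J\rho_{J'})$ by Lemma~\ref{lem:corr}. Finally, $\Theta_J\Pi_0\Theta_{J'}^\dag=\kappa_r\tilde X_J\tilde X_{J'}$, and $\tilde X=X+O(\eps^{1+})$ by Eq.~(\ref{expand}). This proves Eq.~(\ref{pair}).

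Now put $T_{JJ'}=S_JS_{J'}^\dag-\kappa_r(F_J-U_J)(F_{J'}-U_{J'})$, so that $\sP\mathsf S-\mathsf B=\sum_{J\ne J'}\sP T_{JJ'}+O(\eps^{2+})$. Given $\cZ$, $T_{JJ'}$ is centered in $y_J$ and in $y_{J'}$ separately. By Eq.~(\ref{w1}), the $\sP T_{JJ'}$ of different unordered pairs are therefore orthogonal up to $O(m\eps^5)$.

The $O(m)$ pairs not covered by Eq.~(\ref{pair}) contribute $O(m\eps^4)$ to the squared norm. For the others, Eq.~(\ref{even}) applied to conditional second moments gives $\|X_JX_{J'}-F_JF_{J'}\|^2\le C\eps^4(e_n+r^{-1})$. Hence
\[
\|\sP T_{JJ'}\|^2\le C\eps^4(\kappa_r^2e_n+r^{-2}+\rho_J^2\rho_{J'}^2)+O(\eps^{4+}).
\]
Summation gives
\begin{equation}\label{SB}
\|\sP\mathsf S-\mathsf B\|^2\le Cm\eps^2(\Delta_ne_n+\eps^2).
\end{equation}

\emph{Step 6: No information is missed.} Write $(G,G')=\E\langle G,G'\rangle$, and set
\[
E_J=X_J-F_J+U_J,\qquad\mathsf E=\sum_JE_J,\qquad\mathsf U=\sum_JU_J,\qquad\mathsf N=\sP\mathsf S-\mathsf B+\mathsf M-\sP\mathsf U .
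\]
By Eq.~(\ref{parent}), $\sqrt m(X_I-F_I)$ is a conditional expectation of $\sP\mathsf E+\mathsf N$, up to $O(\eps^{3+})$. Given $\cZ$, the $E_J$ are independent and centered, so $\|\mathsf E\|^2\le m\eps^2e_n$. Thus
\begin{equation}\label{emain}
m\eps^2e_{n+1}\le m\eps^2e_n+2(\sP\mathsf E,\mathsf N)+\|\mathsf N\|^2+O(\eps^{4+}).
\end{equation}
We have $\|\mathsf M\|=O(\eps^{2+})$. Eq.~(\ref{w1}) with $\mathcal J=\emptyset$ and Eq.~(\ref{boundary}) give $\|\sP\mathsf U\|\le C\sqrt m\,\eps^2$. So $\|\mathsf N\|^2$ also obeys the bound (\ref{SB}).

For the cross term put $D_J=\bar X_J-F_J$ and $w_J=\E[D_J|\cZ]$. Then $\|D\|\le\eps\sqrt{e_n}$. The function $w$ is even and centered. Since $\E[\bar X_J|\cR_J]=0$, Eq.~(\ref{w2}) gives $\|w\|\le C\eps^2$. Because $\|E_J-D_J\|_4=O(\eps^{1+})$ and $\E[E_J|\cG]=0$, Eqs.~(\ref{w1}) and (\ref{w2}) imply, in $L^2$,
\begin{equation}\label{PE}
\sP E_J=\sP_JE_J+O(\eps^{2+}),\qquad\E[\sP_JE_J|\cZ]=w_J-\E[w_J|\cG]+O(\eps^{2+}).
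\end{equation}
We now treat the four parts of $\mathsf N$.
\begin{itemize}
\item $\mathsf S$ is orthogonal to all functions of $(y_J,\cZ)$. Hence $(\sP\mathsf E,\sP\mathsf S)=O(\eps^{4+})$.
\item $(\sP\mathsf E,\mathsf B)=(\mathsf E,\mathsf B)=O(m\eps^4)$, by the argument used for $\E[\mathsf B\otimes X_J]$ in Step 4.
\item $(\sP\mathsf E,\mathsf M)=(\mathsf E,\mathsf M)=\frac12m\Delta_n(D,W_{t_n}F)+O(\eps^{4+})$.
\item By Eqs.~(\ref{PE}) and (\ref{boundary}), $(\sP\mathsf E,\sP\mathsf U)=\sum_{J,J'}(w_J,U_{J'})+O(m\eps^4)$. Since $\E\partial^2w=\E[D\otimes X]$, Eq.~(\ref{even}) turns this into $\frac12m\Delta_n(D,V_nX)+O(m\eps^4)$.
\end{itemize}
The last two parts enter with opposite signs, and $\|W_{t_n}F-V_nX\|\le C\eps(\sqrt{e_n}+e_n')$. Eq.~(\ref{emain}) becomes
\begin{equation}\label{erec}
e_{n+1}\le e_n+C\Delta_n\big(e_n+(e_n')^2\big)+C\eps^2 .
\end{equation}

By Eq.~(\ref{step}), $\sum_n\Delta_n\le C$ and $n_*\eps^2\le C/\ln m$. Gronwall's inequality, applied to Eqs.~(\ref{eprime}) and (\ref{erec}), gives $e_{n+1}+e'_{n+1}\le C/\ln m\le1$. This closes the induction.
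\end{proof}

\subsection{Likelihood and posterior}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Cut the record into the $M$ blocks of length $\ell=m^{n_*}$ and a shorter rest. Let $\cZ$ be generated by the modes that lie in no single piece. We first expand the likelihood ratio $\prod_J\Lambda_J$ of the enlarged data $(y,\cZ)$. All estimates are uniform on Lipschitz balls.

On a block $J$, the shift $f$ is its value at the left end plus a sum of increments times indicators of final segments. It therefore acts as a translation $z\to z+a$. By Eq.~(\ref{Zvar}), the component of $a$ along $Z_J$ is $O(\lambda)$. The other components together have norm $O(\lambda\ell/N)=O(\lambda^5\eps^2)$.

Expand $\sqrt{p_J}$ to second order in $a$. In the remainder, use the Gaussian shift formula, the Cauchy--Schwarz inequality, and Eq.~(\ref{apriori}). With $h_J$ the value of $h$ at the left end, this gives
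\[
\sqrt{\Lambda_J}=1+\tfrac12G_J+R_J,\qquad G_J=\lambda h_J^\dag S_J+\tfrac12\lambda^2h_J^\dag X_Jh_J,\qquad\|R_J\|\le e^{C\lambda^2}\eps^2 .
\]
Since $\lambda^2\le m=o(\ln(1/\eps))$, we have $\sum_J\|R_J\|^2\to0$. A first-order estimate of the same kind shows that the factor of the shorter rest tends to one.

Given $\cZ$, the $G_J$ are independent and centered, and $\|G_J\|_4\le CM^{-1/2}$. Their parts $\lambda h_J^\dag S_J$ have total variance $O(\lambda^{-2})\to0$. Proposition~\ref{prop:step} gives $\E[X\otimes X]=\eps^2(W_t+o(1))$, so $\sum_J\E G_J^2\to\Sigma_t[\theta_h]$. By Lemma~\ref{lem:corr} and (G1), both $\sum_JG_J^2$ and $\sum_J\E[G_J^2|\cZ]$ have variance $O(M^{-1/2})$.

Lyapunov's theorem, applied given $\cZ$, shows that $\sum_JG_J$ is asymptotically Gaussian. The same argument applies to $\lambda^2\sum_J\langle\theta_J,X_J\rangle$ for every Lipschitz $\theta$. From $\E[\Lambda_J|\cZ]=1$ we get $2\E[R_J|\cZ]=-\E[(\frac12G_J+R_J)^2|\cZ]$. Expanding the logarithm now yields, in probability,
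\[
\sum_J\ln\Lambda_J=\tfrac12\lambda^2\sum_Jh_J^\dag X_Jh_J-\tfrac12\Sigma_t[\theta_h]+o(1).
\]

Next write $X_J=F_J+E_J-U_J$. The $E_J$ contribute a variance $O(M\lambda^4\eps^2e_{n_*})=O(1/\ln m)$. The $U_J$ contribute an $L^2$ norm $O(M\lambda^2\eps^2)=O(\lambda^{-2})$. We may thus replace $X_J$ by $F_J$, here and in the central limit theorem. Consequently, $\prod_J\Lambda_J-\Lambda_h^*\to0$ in probability, where
\[
\Lambda_h^*=\exp\big(j_N[\theta_h]-\tfrac12\Sigma_t[\theta_h]\big)
\]
depends on the data alone.

The products $\prod_J\Lambda_J$ are nonnegative with mean one, and their lognormal limits also have mean one. They are therefore uniformly integrable. Hence they are arbitrarily close in $L^1$ to $\min(\Lambda_h^*,R)$, if first $R$ and then $N$ is taken large. The same follows for $\Lambda_h=\E[\prod_J\Lambda_J|y]=\mathcal P(d|h)/\mathcal P(d|0)$. Since $\ln\Lambda_h^*$ is bounded in probability, Eq.~(\ref{lan}) follows.
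\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bayes}]
The partial sums of $\lambda^2F_J$ are bounded in $L^2$. Summation by parts shows that $\sup_h|\ln\Lambda_h^*|$, taken over the ball, is bounded in probability. Together with Eq.~(\ref{lan}) and the uniform integrability of $\Lambda_h$, this gives $\int|\Lambda_h-\Lambda_h^*|\,\mathcal P(dh)\to0$ in probability. The two posteriors therefore merge under $h=0$. By uniform integrability they also merge under the actual law of the data. This proves the first two claims.

The minimal error equals
\[
\int|T|^2\,\mathcal P(dh)-\E\,\frac{|\int T\Lambda_h\,\mathcal P(dh)|^2}{\int\Lambda_h\,\mathcal P(dh)} .
\]
For bounded $T$, the ratio is a Lipschitz function of the two integrals. By uniform integrability, these integrals are approximated in $L^1$, uniformly in $N$, by averages over finitely many independent draws of $h$. By Theorem~\ref{thm:main}, any finitely many $\Lambda_h$ converge jointly in law to the likelihood ratios of Eq.~(\ref{limitexp}). The last claim follows.
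\end{proof}

\section{Solvable example}\label{sec:example}
\subsection{Setup \& results}
Consider an instrument that multiplies each of $K$ signals by its own gain and reports the sum. The case $K=1$ is the response used in the example of Ref.~\cite{dorn}. We include no absolute calibration measurements. Write $h=(s,g)$ for the slow signals and gains. There is one response matrix,
\[
A=\begin{pmatrix}0&\id\\ \id&0\end{pmatrix},\qquad\langle A,\theta_h\rangle=g^\dag s,\qquad\langle\id,\theta_h\rangle=\tfrac12(|g|^2+|s|^2).
\]
We have $A^2=\id$, $\mathrm{tr}A=0$, and $\mathrm{tr}\,\id=2K$. Eq.~(\ref{flow}) is therefore solved by $W_t=u\,A\otimes A+v\,\id\otimes\id$, with
\begin{equation}\label{uv}
\dot u=4uv-Ku^2,\qquad\dot v=2u^2+(2-K)v^2,\qquad u(0)=1,\quad v(0)=0 .
\end{equation}
The renormalized instrument measures $g^\dag s$ with precision $u$. It also measures $\frac12(|g|^2+|s|^2)$ with precision $v$, although the bare instrument has no such output.

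\begin{theorem}\label{thm:transition}
Assume (A1)--(A3) for this instrument. Then $t_c<\infty$ if and only if $K\le3$. For $K=1$,
\begin{equation}
t_c=\frac12\int_0^1(1-\varrho)^{-2/5}\Big(1+\frac{3\varrho}2\Big)^{-4/15}d\varrho\approx0.706 .
\end{equation}
\begin{itemize}
\item[(a)] If $t<t_c$, the data laws of any two slow fields are mutually contiguous. No non-constant function of $h$ can be estimated consistently.
\item[(b)] If $t_c\le t<\infty$, there are randomized estimators of the functions $|g+s|$ and $|g-s|$ whose error in the supremum norm tends to zero in probability, for every Lipschitz $h$.
\end{itemize}
\end{theorem}

\begin{proof}
The ratio $\varrho=v/u$ satisfies
\[
\dot\varrho=u(1-\varrho)\big(2+(K+2)\varrho\big),\qquad
\frac{d\ln u}{d\varrho}=\frac{4\varrho-K}{(1-\varrho)(2+(K+2)\varrho)} .
\]
It increases within $[0,1)$. For $K\ge4$ the precision $u$ decreases, and the solution is global. For $K\le3$ we have $u\asymp(1-\varrho)^{-(4-K)/(4+K)}$. Then $\varrho$ reaches $1$ in finite time, and both $u$ and $v$ diverge. For $K=1$, integration gives $u=(1-\varrho)^{-3/5}(1+3\varrho/2)^{-11/15}$, which yields the formula for $t_c$.

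Part (a) follows from Theorem~\ref{thm:main} and Le Cam's first lemma \cite{vdv}, since the likelihood ratios have positive limits of mean one.

For (b), choose $R>1$ with $t'=t/R^2<t_c$. Add independent Gaussian noise of variance $(R^2-1)N$ to each $d_x$, and divide by $R$. The result obeys Eq.~(\ref{model}) with $\eps/R$ and $h/\sqrt R$ in place of $\eps$ and $h$. By Theorem~\ref{thm:main} and Le Cam's third lemma \cite{vdv}, its source $j_N[\theta]$ is asymptotically Gaussian under the true $h$, with mean $R^{-1}\int\langle\theta,W_{t'}\theta_h\rangle$ and variance $\Sigma_{t'}[\theta]$. The convergence is uniform on Lipschitz balls.

For a Lipschitz window $\chi$, the statistics
\[
\frac{R\,j_N[\chi A]}{2Ku(t')}\qquad\text{and}\qquad\frac{R\,j_N[\chi\id]}{2Kv(t')}
\]
thus estimate $\int\chi\,g^\dag s$ and $\frac12\int\chi\,(|g|^2+|s|^2)$. Their asymptotic variances are $R^2\int\chi^2/u(t')$ and $R^2\int\chi^2/v(t')$. Both vanish as $t'\uparrow t_c$.

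On a Lipschitz ball, finitely many narrow windows determine the two functions to any prescribed uniform accuracy. A diagonal choice of the ball, the windows, and $R$ gives consistent estimators of both. They determine $|g\pm s|^2=|g|^2+|s|^2\pm2g^\dag s$.
\end{proof}

\subsection{Discussion}
For $K=1$, part (b) removes the continuous degeneracy between signal and gain. Some ambiguity must remain, because the law of the data is invariant under $(s,g)\to(g,s)$ and $(s,g)\to-(s,g)$. If $g\ge|s|$ is known a priori, then $s=\frac12(|g+s|-|g-s|)$ is itself recovered.

Treating the fluctuations as additional noise misses the transition entirely. The average $N^{-1}\sum_x\chi(x/N)d_x$ has limiting variance $(1+Kt)\int\chi^2$. Its precision $1/(1+Kt)$ is what Eq.~(\ref{flow}) gives without the positive term. It decreases with $t$, whereas for $K\le3$ the optimal precision diverges. In terms of the record length, the transition lies at $\ln N\sim t_c/(2\eps^2)$, an exponential scale of the kind familiar from asymptotic freedom.

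The results have clear limits. They are asymptotic, and the error bounds decay far too slowly to predict the accuracy at a practical $N$. The operation count excludes the tabulation of the constants in Eq.~(\ref{estimator}) and the final integral over the slow field. The proof uses one-dimensional time and the common marginal decay in (A2). In particular, it does not cover fluctuations with the smooth spectra used in the numerical test of Ref.~\cite{dorn}, and we make no claim about the accuracy of CURE itself.

\section{Concluding remarks}\label{sec:remarks}
Under (A1)--(A3), the idea of Dorn et al.\ can be carried out exactly. For every pointwise bilinear instrument, calibration uncertainty is absorbed into a precision that obeys one ordinary differential equation, as long as its solution exists. The associated non-iterative estimator loses no information about the slow field in the limit. For instruments that add up at most three gain-times-signal channels, the solution blows up at a finite uncertainty. From that point on, knowledge of the covariances suffices to recover $|g+s|$ and $|g-s|$ exactly.

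\appendix
\section{Gaussian estimates}\label{app:gauss}
We use two standard facts about standard Gaussian vectors. Both are independent of the dimension.
\begin{itemize}
\item[(G1)] Let two such vectors be jointly Gaussian, with correlation operator $\Pi$ of norm $\rho$. Their Wiener chaoses of different orders are orthogonal, and those of order $i$ are paired through $\Pi^{\otimes i}$. In particular, centered functions have correlation at most $\rho$, and at most $\rho^2$ if one of them is even. Moreover, $\E|ww'|\le\|w\|_{1+\rho}\|w'\|_{1+\rho}$ by Nelson's hypercontractivity \cite{janson}.
\item[(G2)] For $k\ge1$, a smooth function $\Psi$ with values in a Euclidean space satisfies $\E|\Psi-\E\Psi|^k\le C_k\E|\nabla\Psi|^k$ \cite{pisier}. The same bound, with a larger constant, follows for the change of $\Psi$ when some of the variables are resampled or reversed.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:corr}]
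Modes common to $J$ and $J'$ are longer than $(r-1)\ell$, and hence long for both blocks. Thus $\Pi=LL'^\dag$, where $L$ and $L'$ map these modes to $z_J$ and $z_{J'}$. The rows of $L$ are orthogonal. By Eq.~(\ref{share}), those of $Z_J$ have norm $O(r^{-1/4})$, and the others have norm $O(r^{-3/4})$. The same holds for $L'$. This proves the first two claims.

Now apply (G1), and replace $\Pi$ by $\Pi_0$ in the lowest chaos. Gaussian integration by parts identifies the coefficients with $\E\partial w$ or $\E\partial^2w$. The replacement costs $O(r^{-1})$ in the first chaos and $O(r^{-3/2})$ in the second. The higher chaoses contribute $O(r^{-3/2})$ and $O(r^{-2})$, respectively. For $r=1$ the claims follow from the Cauchy--Schwarz inequality and $|\E\partial^iw|\le C\|w\|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weak}]
By convexity, replacing $\bar\pi$ with $\E[\pi|\cF]$ at most doubles $\sD_4$. Then $R=\pi/\bar\pi$ is the density of the joint law of $(Y,Y')$ with respect to the product of its marginals, given $\cF$. With $\tau=(R-1)/(R+1)$,
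\[
\E[G|Y',\cF]-\E[G|\cF]=\int G\,\tau\,(R+1)\,\mathcal P(dY|\cF).
\]
The measure $(R+1)\mathcal P(dY|\cF)$ has mass two. Two applications of the Cauchy--Schwarz inequality and Eq.~(\ref{dist}) give the claim. The argument is symmetric in $Y$ and $Y'$.
\end{proof}

\section{A priori bounds on the scores}\label{app:apriori}
We prove Lemma~\ref{lem:apriori}. For $i\le3$, let $\omega_i(k)$ be the maximum of $\|S^{(i)}_J\|_k$ over $|J|\le\ell_0$. The products of lower scores in Eq.~(\ref{split}) are controlled by
\[
\varpi_1=0,\qquad\varpi_2(k)=\omega_1(2k)^2,\qquad\varpi_3(k)=\omega_1(2k)\,\omega_2(2k)+\omega_1(3k)^3 .
\]
For blocks of bounded length, direct differentiation gives $\|S^{(i)}\|_k\le C\eps_i$, where $\eps_1=\eps_2=\eps$ and $\eps_3=\eps^2$.

\subsubsection{Gradients}
For $0<\eta\le1$, let $\nabla_\eta$ be the gradient in the modes longer than $\eta\ell/2$ that meet $J$ without being contained in it. Their variances $b_{|\alpha|}^2$ sum to at most $C\eta^{-3/2}\ell^{-1/2}$. Any three of these modes cut $J$ into at most four blocks, on each of which they act as constant shifts. Splitting along these blocks and using Minkowski's inequality, we get
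\begin{equation}\label{grad}
\|\nabla_\eta^{a}\partial^{i-a}p/p\|_k\le C\eta^{-3a/4}\big(\omega_i(k)+\varpi_i(k)\big),\qquad a\le i\le3,\quad k\ge2 .
\end{equation}
For $\eta=1$ this bounds the derivatives in $z$.

\subsubsection{Higher moments}
Cut a block into $m_0$ parts whose lengths differ by at most one. By Lemma~\ref{lem:corr} there is an $r_0$, independent of $m_0$, such that parts more than $r_0$ places apart have correlation at most $1/2$. For any variables $G_J$,
\[
\sum_J|G_J|\le(2r_0+1)\max_J|G_J|+m_0\max_{r>r_0}|G_J|^{1/2}|G_{J'}|^{1/2}.
\]
Let each $G_J$ be a function of the data and state of $J$. Apply (G1) to the conditional moments $\E[|G_J|^{k/2}|\text{state}]$. This shows that each product in the last maximum has $L^k$ norm at most $\max_J\|G_J\|_{3k/4}$. For $k\ge8$, Eq.~(\ref{split}) therefore gives
\[
\omega_i(k)\le2(2r_0+1)\,m_0^{-1/8}\,\omega_i(k)+C_{m_0}\big(\omega_i(3k/4)+\varpi_i(k)+\eps_i\big).
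\]
Fix $m_0$, a power of two, such that the first coefficient is at most $1/2$. Interpolating $L^{3k/4}$ between $L^1$ and $L^k$, we obtain
\begin{equation}\label{moments}
\omega_i(k)\le C\big(\omega_i(1)+\varpi_i(k)+\eps_i\big),\qquad k\ge8 .
\end{equation}

\subsubsection{Decoupling of the signs}
By (G2) applied to $p^{1/k}$, and by convexity, $\sD_k(p,\tilde p)\le C\omega_1(k)$. Since $\tilde p$ is even, it depends on two signs $\sigma,\sigma'$ only through their product:
\[
\tilde p(\sigma\zeta^-,\sigma'\zeta^+)=\bar p\,(1+\sigma\sigma'\tau),\qquad|\tau|\le1 .
\]
Put $\delta(\ell)^k=\E\int|\tau|^k\bar p$. By Eq.~(\ref{dist}), $\delta(\ell)$ is comparable to the $\sD_k$ distance between the two values of $\tilde p$. For $\ell<4$ there are no short modes, and $\delta(\ell)=0$.

Cut a longer block into three nearly equal parts, and replace the density of each part by its own $\tilde p$. This changes the $\tilde p$ of the whole block by at most $C\omega_1(k)$ in $\sD_k$. Now average over the signs of the short modes at the two inner cuts. The product becomes
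\[
\bar p_1\bar p_2\bar p_3\,(1+\sigma\sigma'\tau_1\tau_2\tau_3).
\]
The first and third parts have no short mode in common, so their contributions are independent. Further averaging does not increase $\sD_k$. Therefore
\[
\delta(\ell)\le C\max_{\ell'<\ell}\delta(\ell')^2+C\omega_1(k).
\]
If $\omega_1(k)$ is small enough, induction gives $\delta(\ell)\le C\omega_1(k)$. Otherwise this bound is trivial. In either case,
\begin{equation}\label{signs}
\sD_k(p,\bar p)\le C\omega_1(k).
\end{equation}

\subsubsection{Use of the symmetry}
Let $\eta\le1/4$, and let $J_0$ be the initial segment of $J$ of length $\lceil\eta\ell\rceil$. Reverse its left short family, which is empty if $\eta\ell<1$. This leaves $p_{J\setminus J_0}$ unchanged. By Eq.~(\ref{signs}), it moves $p_{J_0}$ by at most $C\omega_1(2)$ in $\sD_2$.

Write $\partial^ip_J$, $i=1,2$, as an average of derivatives of $p_{J_0}p_{J\setminus J_0}$, and use the norm $\E\int|\cdot|\,dy$. The term with all derivatives on $J_0$ is at most $(2\eta)^{i/4}\omega_i(1)$ if $\eta\ell\ge1$. A mixed term is at most $C\omega_1(2)^2$. The term with no derivative on $J_0$ changes by at most $C\omega_1(2)\omega_i(2)$.

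The right end is treated in the same way. All remaining modes are longer than $\eta\ell/2$, and their reversal is controlled by (G2) with $k=1$ and Eq.~(\ref{grad}). Hence reversing $\zeta^-$, $\zeta^+$, or the whole state changes $\partial^ip_J$ by at most
\begin{equation}\label{flip}
C\Big[\eta^{i/4}\omega_i(1)+\omega_1(2)\big(\omega_1(2)+\omega_i(2)\big)+\eta^{-3/4}\big(\omega_{i+1}(2)+\varpi_{i+1}(2)\big)\Big].
\end{equation}
Since $\partial p_J$ is odd, reversing the whole state changes it by exactly $2\|S_J\|_1$. For a small fixed $\eta$, the hypothesis $\omega_2(2)\le B\eps$ now gives
\[
\omega_1(1)\le C\big(B\eps+\omega_1(4)^2\big).
\]

If $\omega_1(1)\le\eps^{2/3}$, this inequality and Eq.~(\ref{moments}) improve the bound to $\omega_1(1)\le C\eps$. Increasing the maximal block length by one raises $\omega_1(1)$ by at most $C\eps$, as one sees by splitting off a single sample. Induction on the length therefore proves $\omega_1(1)\le C\eps$ up to $\ell_0$. By Eq.~(\ref{moments}), $\omega_1(k)+\omega_2(k)\le C\eps$.

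Cut a block into two nearly equal parts. Their third scores are orthogonal, so Eq.~(\ref{split}) gives $\omega_3(2)\le(2/3)^{1/4}\omega_3(2)+C\eps^2$. By Eq.~(\ref{moments}), $\omega_3(k)\le C\eps^2$. Together with Eqs.~(\ref{grad}) and (\ref{signs}), this proves Eq.~(\ref{apriori}).

\subsubsection{Expansions}
Take $i=2$ and $\eta=\eps$ in Eq.~(\ref{flip}), and apply (G2) in $z$. It follows that $pX=\partial^2p$ is within $C\eps^{5/4}$ of its average over $z$ and the two signs. This average is $\bar p\bar X$. Moreover, $\E\int|p-\bar p||\bar X|\le C\sD_2(p,\bar p)\|\bar X\|\le C\eps^2$. Thus $\|X-\bar X\|_1\le C\eps^{5/4}$, and interpolation gives the first part of Eq.~(\ref{expand}).

Let $\vartheta$ be a row of $\Theta$. Put $H=\langle\vartheta,z'\rangle$ and $Q=\mathrm{Cov}\,z'\le\min(\rho^2,1)\id$. For even $k$, Gaussian integration by parts gives
\[
\E H^k=\E\big[(k-1)H^{k-2}\langle\vartheta,Q\vartheta\rangle+H^{k-1}\langle\vartheta,Q\nabla p/p\rangle\big].
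\]
H\"older's inequality yields $\|\Theta z'\|_k\le C\rho\eps$.

For smooth $G$, the function $p(G-\tilde G)$ has mean zero in $z$. Hence (G2) implies
\[
\|G-\tilde G\|_1\le C\|\nabla(pG)/p\|_1+C\|\tilde G\|\,\|\nabla p/p\| .
\]
For $G=\nabla\partial p/p$, this gives $\|\nabla\partial p/p-\Theta\|_1\le C\eps^2$. Next take $G=S-\tilde S-\Theta z$. Then
\[
\nabla(pG)/p=\nabla\partial p/p-\Theta-(\tilde S+\Theta z)\otimes\nabla p/p,\qquad
\tilde G=-\Theta\,\E[\nabla p/p\,|\,y_J,\zeta^-,\zeta^+].
\]
The first expression is $O(\eps^2)$ in $L^1$, and the second is $O(\eps^2)$ in $L^2$. Thus $\|G\|_1\le C\eps^2$, and interpolation completes the proof of Lemma~\ref{lem:apriori}. \qed

\subsubsection{Moments of the estimator}
It remains to prove the bound $\|F\|_k\le C\eps$ used in Step 1 of Proposition~\ref{prop:step}, under the induction hypothesis stated there. Consider a dyadic length $am^{n'}\le m^n$, with $1\le a<m$. For such a block, define $F$ as $a^{-1/2}$ times the sum of the statistics of its $a$ blocks of level $n'$. Conditional independence gives
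\[
\|F\|\le(B+1)\eps+\sqrt m\,B'\eps^2\le(B+2)\eps .
\]
Cut the block into $m_0$ equal parts. The correction in Eq.~(\ref{estimator}) is bounded by $2\eps$, and $m\ge m_0$. Therefore $F$ differs from $m_0^{-1/2}$ times the sum over the parts by at most $2\sqrt{m_0}\,\eps$. For blocks shorter than $m_0$ the desired bound is immediate. The argument that led to Eq.~(\ref{moments}) now applies to $F$. It gives $\|F\|_k\le C\eps$, with $C$ independent of $m$ and $B'$.

\end{document}
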